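# How Gaussian must a posterior be for the Monte Carlo replica method to reproduce it?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the agreement between Monte Carlo replicas and Bayesian inference extends from linear theories to polynomial theories with a nearly Gaussian posterior. Take Gaussian data, exact $\chi^2$ minimisation, and predictions of degree at most $D\ge2$ in $n$ parameters. Suppose that the uniform-prior posterior is unimodal and within $\delta$ of a Gaussian in total variation. We prove that the replica distribution is then within a $D$-dependent multiple of
$$\sqrt{n+\chi^2_{\min}}\,\big(n^{(D-2)/2}\delta\big)^{1/(2D-2)}$$
of the posterior. Explicit theories attain this order, capped at one, for every $D$, $n\ge2$, $\chi^2_{\min}$ and $\delta$. We also construct quadratic theories which fit the data perfectly and whose posterior becomes Gaussian as $n\to\infty$, while the replicas underestimate an uncertainty by any prescribed factor.

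**Keywords:** Monte Carlo replicas, Bayesian inference, non-linear least squares, global fits

## 1 Introduction

An uncertainty estimate is most useful when there is a criterion for trusting it. For the *Monte Carlo (MC) replica method*, in which a theory is refitted to many noisy copies of the data, the established criterion is linearity. If the predictions are linear in the parameters, the replicas follow the Bayesian posterior of a uniform prior [1, 2].

Costantini, Madigan, Mantani and Moore [1] derived the replica distribution for non-linear theories. They found sizeable departures from the posterior in a fit of the Standard Model Effective Field Theory (SMEFT) and in toy fits of parton distribution functions (PDFs). One exception was the valence PDF. They conjectured that it is constrained tightly enough for the predictions to be linearised, so that its posterior is Gaussian and the two methods should agree. Lacking analytic control of their general formula, they compared the methods by running both.

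This suggests asking whether a Gaussian posterior is itself enough. The predictions in the applications of Ref. [1] are polynomials, and for polynomials an exactly Gaussian joint posterior does force a linear theory, because the leading terms of a sum of squares cannot cancel. The approximate statement is more delicate. The posterior depends only on the function $\chi^2$, whereas the replicas depend on how that function is written as a sum of squares.

The closest later work is Ref. [3]. It linearises the fit about the observed data and shows that, at that order, the two covariances differ through the residual-weighted Hessian of the theory. It gives no remainder estimate uniform in the number of parameters. Perturbed refits are also studied in inverse problems, where their error is corrected by weights or Metropolis steps [4, 5], and the density and bias of non-linear least-squares estimators are classical subjects [6, 7]. Bounds for the Laplace approximation, such as Ref. [8], deduce a nearly Gaussian posterior from a nearly linear theory. We need the converse implication, for which we know of no earlier quantitative result.

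We answer the question up to constants depending on the degree. For polynomial theories with a unimodal posterior, we bound the discrepancy between the methods by the non-Gaussianity of the posterior, with no hypothesis on the Jacobian or the curvature of the theory. We then prove a matching lower bound. For quadratic theories the worst-case discrepancy has order $\sqrt{(n+\chi^2_{\min})\delta}$, capped at one. A non-Gaussianity of order $1/n$ is therefore compatible with a discrepancy of order one, even in a perfect fit.

In Sect. 2 we state and prove the two bounds and give four toy examples. In Sect. 3 we specialise the result to the degrees that occur in SMEFT and PDF fits, and we conclude in Sect. 4. App. A contains an auxiliary estimate.

## 2 The mathematics of nearly Gaussian fits

The proof has three parts. After stating the result in Sect. 2.1, we show in Sect. 2.2 that the shape of the posterior constrains every Taylor coefficient of the theory. In Sect. 2.3 we use these constraints to calculate the replica distribution with a controlled remainder, which gives the upper bound. In Sect. 2.4 we construct theories which saturate it. The examples of Sect. 2.5 can be read independently of these arguments.

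### 2.1 The two posteriors

Let $d_0\in\mathbb R^{N_{\rm dat}}$ be the observed data, with known covariance $\Sigma$. Let the theory $t:\mathbb R^n\to\mathbb R^{N_{\rm dat}}$ be a polynomial of degree at most $D$, where $D\ge2$ and $n=N_{\rm param}$. The parameters range over a closed convex set $\Omega$ with non-empty interior, such as $\mathbb R^n$, a box or an orthant. Put
$$g(c)=\Sigma^{-1/2}(t(c)-d_0),\qquad \chi^2(c)=|g(c)|^2,\qquad \rho^2=\chi^2_{\min}=\inf_\Omega\chi^2 .$$

**Bayesian method.** The posterior $P_{\rm B}$ has density proportional to $e^{-\chi^2/2}$ on $\Omega$, which we assume to be integrable. We write $\mathrm{TV}$ for the total variation distance, the largest difference between the probabilities assigned to a set. We call the posterior

- *$\delta$-Gaussian* if it is within $\delta$ in total variation of some non-degenerate Gaussian on $\mathbb R^n$;
- *unimodal* if every set $\{c\in\Omega:\chi^2(c)\le\ell\}$ is connected.

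**Replica method.** The Monte Carlo posterior $P_{\rm MC}$ is the law of
$$c_p\in\operatorname*{arg\,min}_{c\in\Omega}|g(c)-Z|^2,\qquad Z\sim\mathcal N(0,I).$$
This is the fit to the pseudodata $d_0+\Sigma^{1/2}Z$. If the minimiser is not unique, or does not exist, any measurable convention may be used.

The result is expressed through
$$\lambda=\big(n^{(D-2)/2}\delta\big)^{1/(2D-2)},\qquad \varepsilon=\lambda\sqrt{n+\rho^2}. \tag{2.1}$$

**Theorem.** *For each $D\ge2$ there is a constant $C_D$ with the following properties.*

*(i) Every theory of degree at most $D$ with a unimodal, $\delta$-Gaussian posterior satisfies*
$$\mathrm{TV}(P_{\rm MC},P_{\rm B})\le C_D\,\varepsilon .$$

*(ii) For all $n\ge2$, $\rho\ge0$ and $0<\delta\le1$, there are a theory of degree at most $D$ and data, with $\Omega=\mathbb R^n$, $N_{\rm dat}=4n$ and $\chi^2_{\min}=\rho^2$, whose posterior is unimodal and $\delta$-Gaussian, and for which*
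$$\mathrm{TV}(P_{\rm MC},P_{\rm B})\ge C_D^{-1}\min\{1,\varepsilon\}.$$

**Conventions and standard tools.** Outside Sect. 2.5, the constants in $\lesssim$ and $O(\cdot)$ depend only on $D$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $|\cdot|_{\rm op}$ for the operator norm. The standard Gaussian measure is $\gamma$, the $L^2(\gamma)$ norm is $\|\cdot\|$, and $\partial$ is the derivative in $c$.

We use four facts. The first three are standard Gaussian analysis [9, Ch. 1], and the fourth follows from Lagrange interpolation. In them, $P$ is a polynomial with values in a Euclidean space, of degree bounded in terms of $D$.

- **(T1)** $\|P\|_{L^4(\gamma)}\lesssim\|P\|$. Consequently $\|P\|\lesssim\|P\|_{L^1(\gamma)}$, and the norm of a product of two such polynomials is at most a constant times the product of their norms.
- **(T2)** $\|\partial P\|\lesssim\|P\|$.
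- **(T3)** If a smooth vector field $u$ has $\|u\|,\|\partial u\|<\infty$, then $\partial^*u:=c\cdot u-\operatorname{div}u$ has mean zero under $\gamma$, and $\|\partial^*u\|^2\le\|u\|^2+\|\partial u\|^2$.
- **(T4)** For vectors $v_0,\dots,v_D$ in a normed space, the norm of each $v_j$ is at most a constant times the largest norm of $\sum_j s^jv_j$ over $0\le s\le1$.

### 2.2 What the posterior reveals about the theory

Assume the hypotheses of part (i), with $\delta>0$. They are invariant under affine changes of parameters, so we may suppose that $\mathrm{TV}(P_{\rm B},\gamma)\le\delta$. We may also suppose that $\varepsilon$ is below a small constant $\varepsilon_0(D)$, since otherwise the claim is trivial. Eq. (2.1) then gives
$$\sqrt n\,\lambda\le\varepsilon,\qquad \delta\le\lambda^{2D-2},\qquad \delta n^{D/2}=n\lambda^{2D-2}\le\varepsilon^2. \tag{2.2}$$

**The $\chi^2$ is nearly quadratic.** Write
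$$\chi^2(c)=a+|c|^2+R(c), \tag{2.3}$$
with the constant $a$ chosen so that $dP_{\rm B}/d\gamma=1_\Omega e^{-R/2}$. The polynomial $R$ has degree at most $2D$. Since $|1_\Omega e^{-R/2}-1|\ge\frac13\min\{|R|,1\}$, we have $\int\min\{|R|,1\}\,d\gamma\le6\delta$. By (T1) and the Paley–Zygmund inequality, $\gamma(|R|\ge\|R\|/2)\gtrsim1$. As $\delta$ is small, it follows that $\|R\|\lesssim\delta$.

We transfer this estimate to other Gaussian measures. Expand
$$\int R(c+z)\,\gamma(dz)=\sum_{m\le2D}\langle H_m,c^{\otimes m}\rangle,\qquad H_m=\frac1{m!}\int\partial^mR\,d\gamma .$$
By (T2), $|H_m|\lesssim\delta$. On polynomials, Gaussian smoothing with covariance $\Gamma$ is the operator $\exp(\frac12\sum\Gamma_{ij}\partial_i\partial_j)$. Hence, for $X\sim\mathcal N(\mu,\Gamma)$ with $\Gamma$ positive semi-definite, $\mathbb ER(X)$ is a combination with bounded coefficients of the terms
$$\langle H_{j+2l},\,\mu^{\otimes j}\otimes(\Gamma-I)^{\otimes l}\rangle,\qquad j+2l\le2D .$$
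Therefore
$$|\mathbb ER(X)|\lesssim\delta\big(\sqrt n+|\mu|^2+|\Gamma|\big)^D. \tag{2.4}$$
Taking $\Gamma=0$ and using Eq. (2.2), we obtain
$$\sup_{|c|\le r}|R(c)|\lesssim(\lambda r)^2r^2\qquad\text{for }\sqrt n\le r\le1/\lambda. \tag{2.5}$$

The case $\Gamma=0$ also expresses the degree-$j$ homogeneous part $R_j$ of $R$ through the $l$-fold traces of $H_{j+2l}$. Each trace increases the norm of a tensor by a factor of at most $\sqrt n$. By Wick's formula, $\|\langle H,c^{\otimes j}\rangle\|^2$ is, for symmetric $H$, a combination of the squared norms of $H$ and its traces, and so is $O(n^{j/2}|H|^2)$. Thus
$$\|R_j\|\lesssim\delta n^{D/2}\le\varepsilon^2. \tag{2.6}$$

**The size of the residual.** Write $g=g_0+g_1+\dots+g_D$ in homogeneous parts, with $g_1(c)=Jc$. The origin belongs to $\Omega$, because $\Omega$ is convex and $\gamma(\Omega)\ge1-\delta>1/2$. By Eq. (2.5), $|R|\le n/4$ on the ball of radius $\sqrt n$.

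The connected set $\{c\in\Omega:\chi^2(c)\le\chi^2(0)\}$ therefore misses the boundary of this ball, and so lies inside it. It follows that $\rho^2\ge a-n/4$. Together with $0\le|g_0|^2=a+R(0)$, this gives
$$|g_0|\le\varepsilon/\lambda,\qquad |a|\le\varepsilon^2/\lambda^2. \tag{2.7}$$

**The non-linear terms.** Apply (T4) to $s\mapsto g(sX)$, regarded as a polynomial with values in $L^2$. Eqs. (2.3), (2.4) and (2.7) give
$$\mathbb E|g_j(X)|^2\lesssim\lambda^{-2}+|\mu|^2+\operatorname{tr}\Gamma+\delta\big(\sqrt n+|\mu|^2+|\Gamma|\big)^D. \tag{2.8}$$
We use this with Gaussians much wider than the posterior, or centred far from it. First, $\Gamma=0$ and $|\mu|=1/\lambda$ make the right side $O(\lambda^{-2})$. By homogeneity,
$$|g_j(c)|\lesssim\lambda^{j-1}|c|^j\qquad\text{for all }c. \tag{2.9}$$

Next let $\mu=0$ and $|\Gamma|=\sqrt n/\lambda^2$. Then $\operatorname{tr}\Gamma\le n/\lambda^2$, and the right side of Eq. (2.8) is $O(n/\lambda^2)$. The choice $\Gamma=I/\lambda^2$ yields
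$$\|g_j\|\lesssim\sqrt n\,\lambda^{j-1}. \tag{2.10}$$

Finally, for $v$ in data space, define a symmetric matrix $A_v$ by $c^\top A_vc=v\cdot g_2(c)$. If its positive part $A_v^+$ is non-zero, choose $\Gamma=\sqrt n\,\lambda^{-2}A_v^+/|A_v^+|$. Then
$$\sqrt n\,\lambda^{-2}|A_v^+|=\mathbb E[v\cdot g_2(X)]\lesssim|v|\sqrt n/\lambda .$$
The same argument for $-v$ bounds the negative part, so
$$|A_v|\lesssim\lambda|v|. \tag{2.11}$$
This gains a factor $\sqrt n$ over Eq. (2.10), which is needed for the sharp dependence on $\rho$.

**Matching coefficients.** Define
$$A=A_{g_0},\qquad q(c)=J^\top g_2(c).$$
Eqs. (2.7) and (2.11) give $|A|\lesssim\varepsilon$. The terms of degree one, two and three in Eq. (2.3) read
$$2g_0\cdot Jc=R_1,\qquad c^\top(J^\top J+2A-I)c=R_2,\qquad 2c\cdot q+2g_0\cdot g_3=R_3,$$
where $g_3=0$ if $D=2$. For $j\ge3$, both $\|g_j\|$ and $|g_0|\,\|g_j\|$ are $O(\varepsilon^2)$. Eq. (2.6) and (T2) now imply
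$$|J^\top g_0|+|J^\top J-I+2A|+\|c\cdot q\|\lesssim\varepsilon^2. \tag{2.12}$$
In particular, $J$ has full column rank and $\|q\|\lesssim\varepsilon$.

### 2.3 The Monte Carlo posterior with a controlled remainder

As in Refs. [1, 6], we solve the stationarity equation for the pseudodata and then change variables. The additional work is to show that the stationary point is the global minimum, and to keep all errors uniform in $n$ and $N_{\rm dat}$.

**Coordinates on data space.** Write $J=US$, where $S=(J^\top J)^{1/2}$ and $U$ has orthonormal columns. By Eq. (2.12), $|S-I+A|\lesssim\varepsilon^2$. Split data space into the range of $U$ and its orthogonal complement, so that
$$g(c)=\big(c+T(c),\,Q(c)\big),\qquad Z=(\xi,W).$$
Here $\xi$ and $W$ are independent standard Gaussians. With $h=\sum_{j\ge2}g_j$, and $\perp$ denoting projection on the complement,
$$T=S^{-1}J^\top g_0+(S-I)c+S^{-1}J^\top h,\qquad Q=g_0^\perp+h^\perp .$$
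Put $V=(\partial Q)^\top(Q-W)$. For functions of $(c,W)$, the norm $\|\cdot\|$ refers to the standard Gaussian measure in both variables. We have
$$\|T+Ac-q\|\lesssim\varepsilon^2,\qquad \|V-2Ac+(\partial Q)^\top W\|\lesssim\varepsilon^2. \tag{2.13}$$

The first bound follows from Eqs. (2.10) and (2.12). For the second, expand
$$(\partial Q)^\top Q=2A_{g_0^\perp}c+\sum_{j\ge3}(\partial g_j)^\top g_0^\perp+(\partial h^\perp)^\top h^\perp .$$
The last two terms have norm $O(\varepsilon^2)$ by (T1) and (T2). In the first, Eq. (2.11) allows us to replace $g_0^\perp$ by $g_0$, since $|g_0-g_0^\perp|\lesssim\varepsilon^2$. Note also that $\|(\partial Q)^\top W\|=\|\partial Q\|\lesssim\varepsilon$, so that $\|T\|,\|V\|\lesssim\varepsilon$.

**The stationarity equation has at most one nearby solution.** Let $\mathcal B$ be the closed ball of radius $\eta/\lambda$ about the origin. The small constant $\eta=\eta(D)$ is fixed first, and we then take $\varepsilon_0\le\eta/12$. Bounds in which $\eta$ is displayed have constants independent of $\eta$.

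By Eq. (2.9) and polarisation, on the doubled ball $2\mathcal B$,
$$|\partial T|_{\rm op}+|\partial Q|_{\rm op}\lesssim\eta,\qquad |\partial^2T|_{\rm op}+|\partial^2Q|_{\rm op}\lesssim\lambda,\qquad |Q|\lesssim\eta/\lambda .$$
Thus $M=(I+(\partial T)^\top)^{-1}$ exists there, with $|M|_{\rm op}\le2$ and $|\partial M|_{\rm op}\lesssim\lambda$. A point of $\mathcal B$ is stationary for $|g(c)-Z|^2$ exactly when
$$\xi=c+u(c,W),\qquad u=T+MV. \tag{2.14}$$

To control the dependence on $W$, let
$$Y=\sum_{j=2}^D\lambda^{2-j}\,\big|\partial^j(W\cdot g_j^\perp)\big| ,$$
which does not depend on $c$. By (T2) and Eq. (2.10), $\mathbb EY^2\lesssim\varepsilon^2$. If $Y\le\eta$, then on $\mathcal B$ the gradient of $W\cdot Q$ is $O(\eta/\lambda)$ and its Hessian has operator norm $O(\eta)$. Hence $|V|\lesssim\eta/\lambda$, $|\partial V|_{\rm op}\lesssim\eta$ and $|\partial u|_{\rm op}\lesssim\eta$. For small $\eta$ we obtain
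$$|\partial u|_{\rm op}\le\tfrac12\quad\text{on }\mathcal B,\text{ whenever }Y\le\eta. \tag{2.15}$$
The map $c\mapsto c+u(c,W)$ is then injective on $\mathcal B$.

**The replica does not escape.** In App. A we show that
$$F=\sup_{c:\,g(c)\ne g_0}\frac{|Z\cdot(g(c)-g_0)|}{|g(c)-g_0|}$$
satisfies $\mathbb EF^2\lesssim n$. The event $\mathcal E=\{F\le\eta/(8\lambda),\ Y\le\eta\}$ therefore has probability $1-O(\varepsilon^2)$.

Suppose that $\mathcal E$ holds and that $c$ fits the pseudodata at least as well as the origin does. Then $v=g(c)-g_0$ obeys $|v|^2\le2v\cdot(Z-g_0)$, and so
$$|g(c)|\le2F+3|g_0|\le\frac{\eta}{2\lambda}. \tag{2.16}$$
On the boundary of $\mathcal B$, however, Eqs. (2.5) and (2.7) give
$$\chi^2\ge\frac{\eta^2}{\lambda^2}\Big(1-\frac{\varepsilon^2}{\eta^2}-O(\eta^2)\Big)>\frac{\eta^2}{4\lambda^2}.$$

This has two consequences. First, the minimum of $|g(c)-Z|^2$ over $\mathcal B$ is attained in the interior, at the unique solution $\tilde c$ of Eq. (2.14). Second, the points of $\Omega$ with $|g(c)|\le\eta/(2\lambda)$ form a connected set containing the origin, so they all lie in $\mathcal B$. A minimiser over $\Omega$ thus exists, and every such minimiser lies in $\mathcal B$. We conclude that
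$$c_p=\tilde c\quad\text{on the event }\mathcal E\cap\{\tilde c\in\Omega\}. \tag{2.17}$$

**Change of variables.** Define the polynomial field
$$u_1=q+Ac-(\partial Q)^\top W,\qquad \|u_1\|\lesssim\varepsilon .$$
Since $MV=V-M(\partial T)^\top V$, Eq. (2.13) and (T1) show that $u=u_1+P+MP'$, with polynomials satisfying $\|P\|+\|P'\|\lesssim\varepsilon^2$. On $2\mathcal B$ we have
$$|\partial(MP')|\lesssim|\partial P'|+\sqrt n\,\lambda|P'| .$$
Multiply $P+MP'$ by a smooth cut-off which equals one on $\mathcal B$, is supported in $2\mathcal B$ and has gradient at most one. The resulting field $u_2$ satisfies
$$u=u_1+u_2\ \text{ on }\mathcal B,\qquad \|u_2\|+\|\partial u_2\|\lesssim\varepsilon^2. \tag{2.18}$$

Let $\mathcal G=\{(c,W):c\in\mathcal B,\ Y\le\eta\}$. By Markov's inequality its complement has Gaussian measure $O(\varepsilon^2)$. Put
$$f=1_{\mathcal G}\,e^L,\qquad L=-c\cdot u-\tfrac12|u|^2+\log\det(I+\partial u),$$
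and let $\nu$ be the measure with density $\mathbb E_Wf$ relative to $\gamma$. By injectivity and the change-of-variables formula, $\nu(\mathcal S)$ is the probability that $Y\le\eta$ and that Eq. (2.14) has a solution in $\mathcal S\cap\mathcal B$. In particular,
$$\nu(\mathbb R^n)\le1,\qquad \nu(\mathcal S)\ge\mathbb P(\mathcal E,\ \tilde c\in\mathcal S). \tag{2.19}$$

By Eq. (2.15) and the power series of the logarithm, $|L+\partial^*u|\le|u|^2+|\partial u|^2$ on $\mathcal G$. We combine this with Eq. (2.18) and (T3), and use Cauchy–Schwarz on the complement of $\mathcal G$. With expectations over standard Gaussian $(c,W)$, the result is
$$\mathbb E\big|1_{\mathcal G}(1+L)-(1-\partial^*u_1)\big|\lesssim\varepsilon^2 .$$
The function $f-1_{\mathcal G}(1+L)$ is non-negative, because $e^L\ge1+L$. Its mean is $O(\varepsilon^2)$, because $\mathbb Ef\le1$ and $\mathbb E\,\partial^*u_1=0$. Hence
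$$\mathbb E|f-1+\partial^*u_1|\lesssim\varepsilon^2 .$$

Averaging over $W$ removes the last term of $u_1$, and Eq. (2.12) allows us to discard $c\cdot q$. Up to a signed measure of total variation $O(\varepsilon^2)$, we are left with $\nu=(1+\psi)\gamma$, where
$$\psi(c)=b\cdot c-(c^\top Ac-\operatorname{tr}A),\qquad b\cdot c:=\operatorname{div}q(c). \tag{2.20}$$
Since $\psi=c\cdot q-\partial^*(q+Ac)$, we have $\|\psi\|\lesssim\varepsilon$. As $\gamma(\Omega^c)\le\delta\le\varepsilon^2$, Cauchy–Schwarz also gives $\nu(\Omega^c)\lesssim\varepsilon^2$.

By Eqs. (2.17) and (2.19), both $P_{\rm MC}$ and $\nu$ dominate the measure $\mathcal S\mapsto\mathbb P(\mathcal E,\ \tilde c\in\mathcal S\cap\Omega)$, whose mass is $1-O(\varepsilon^2)$. They therefore differ by $O(\varepsilon^2)$.

**Summary.** Suppose that the posterior is unimodal, that $\mathrm{TV}(P_{\rm B},\gamma)\le\delta$ and that $\varepsilon\le\varepsilon_0$. We have shown that
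$$\boxed{\ \mathrm{TV}(P_{\rm MC},P_{\rm B})=\tfrac12\|\psi\|_{L^1(\gamma)}+O(\varepsilon^2),\qquad \|\psi\|^2=|b|^2+2|A|^2\lesssim\varepsilon^2.\ } \tag{2.21}$$
This proves part (i) of the Theorem. The two terms of $\psi$ act differently.

- The matrix $A$ distorts the covariance. It is half the residual-weighted Hessian of Ref. [3], evaluated at the centre of the approximating Gaussian.
- The vector $b$ displaces the replicas, in the manner of the classical least-squares bias [7]. It can be non-zero in a perfect fit.

### 2.4 Theories which saturate the bound

We now prove part (ii). Write $c=(y,x)\in\mathbb R\times\mathbb R^k$, with $k=n-1$ and $s=|x|^2$. Rotating the pair $(y,|x|)$ through an angle proportional to $|x|$ would move the replicas without changing $\chi^2$. We approximate such a rotation by a polynomial, and then add data points which make the remaining defect in $\chi^2$ small near $s=k$, where the posterior lives.

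For $\kappa>0$, put
$$\sigma=\kappa^2s,\qquad \sigma_0=\kappa^2k,\qquad \tau=\kappa\sqrt{n(n+\rho^2)} .$$
We take $\tau$ below a small constant depending on $D$. Note that $\sigma_0\le\tau^2$ and $\rho\kappa\le\tau$.

**Spectral factorisation.** Any real polynomial $p$ of degree $D-1$ which is positive on $[0,\infty)$ can be written as
$$p(\sigma)=\alpha(\sigma)^2+\sigma\beta(\sigma)^2, \tag{2.22}$$
with $2\deg\alpha\le D-1$, $2\deg\beta\le D-2$ and $\alpha(0),\beta(0)>0$. Indeed, $p(-z^2)$ has no roots on the imaginary axis. It therefore equals $H(z)H(-z)$ for a real polynomial $H$ of degree $D-1$ with all roots in the left half-plane. The coefficients of $H$ can be taken positive, and $H(iv)=\alpha(v^2)+iv\beta(v^2)$ defines the required pair.

From now on $(\alpha,\beta)$ denotes the pair for $1+\sigma^{D-1}$, so that $\alpha(0)=1$. This is the factorisation underlying the Butterworth filter [10]. Define also
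$$p_1=1+(\sigma-\sigma_0)^{D-1}-\tfrac14(1+\sigma^{D-1}),$$
$$p_2=1+\frac{(\sigma-\sigma_0)^D-(-\sigma_0)^D}{\sigma}-\tfrac12(1+\sigma^{D-1})-\rho\kappa\beta(\sigma).$$
These are polynomials of degree $D-1$. Their coefficients are within $O(\tau)$ of those of $\frac34(1+\sigma^{D-1})$ and $\frac12(1+\sigma^{D-1})$ respectively, so both are positive on $[0,\infty)$. Let $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ be their pairs in Eq. (2.22).

**The theory.** Take $\Sigma=I$, $d_0=0$ and $t=g$, where $g$ consists of four blocks of length $n$:
$$\begin{aligned}
g^{(1)}&=\tfrac12\big(\alpha y-\kappa\beta s,\ (\alpha+\kappa\beta y)x\big), &\qquad g^{(2)}&=\big(\rho+\tfrac12\kappa\beta s,\ \tfrac12\alpha x\big),\\
g^{(3)}&=\big(\alpha_1y,\ \kappa\beta_1yx\big), &\qquad g^{(4)}&=\big(\kappa\beta_2s,\ \alpha_2x\big).
\end{aligned}$$
All coefficient polynomials are evaluated at $\sigma=\kappa^2|x|^2$, so $g$ has degree at most $D$ in $c$. The squared norms of the blocks are
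$$\tfrac14(y^2+s)(1+\sigma^{D-1}),\qquad \rho^2+\rho\kappa\beta s+\tfrac14s(1+\sigma^{D-1}),\qquad y^2p_1,\qquad sp_2 .$$
Their sum is
$$\chi^2=\text{const}+y^2+s+R,\qquad R=\kappa^{2D-2}\big[(s-k)^D+y^2(s-k)^{D-1}\big]. \tag{2.23}$$

**The Bayesian posterior.** The derivative of $\chi^2$ with respect to $y^2$ is $1+(\sigma-\sigma_0)^{D-1}>0$. At $y=0$, its derivative with respect to $s$ is $1+D(\sigma-\sigma_0)^{D-1}>0$. Shrinking first $y$ and then $x$ thus joins any point to the origin without increasing $\chi^2$. The posterior is unimodal, and $\chi^2_{\min}=\chi^2(0)=\rho^2$.

Since $\|s-k\|=\sqrt{2k}$, (T1) gives $\|R\|\lesssim\kappa^{2D-2}n^{D/2}$. Moreover,
$$R\ge-\sigma_0^{D-1}\big[(k-s)_+^2/k+y^2\big].$$
The chi-squared tail bound $\gamma(k-s\ge v\sqrt k)\le e^{-v^2/4}$ for $v\ge0$ [11] now shows that $\|\max\{1,e^{-R/2}\}\|\lesssim1$. By Cauchy–Schwarz, $\int|e^{-R/2}-1|\,d\gamma\lesssim\|R\|$. Normalising the density at most doubles this integral. Hence
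$$\mathrm{TV}(P_{\rm B},\gamma)\le\delta':=(K\kappa)^{2D-2}n^{D/2}$$
for some $K=K(D)$. The value of $\varepsilon$ that Eq. (2.1) assigns to $\delta'$ is exactly $K\tau$.

**The Monte Carlo posterior.** Outside the first block, no component of $g$ has both a linear and a quadratic part. Consequently
$$q=\tfrac14\kappa\beta(0)\,(-s,\,yx),\qquad |b|=\tfrac14\kappa\beta(0)\,k .$$
The only constant term lies in the second block, and it gives $|A|=\frac12\rho\kappa\beta(0)\sqrt k$. Thus $\|\psi\|\gtrsim\tau$. By (T1) and Eq. (2.21), whose remainder is now $O(\tau^2)$,
$$\mathrm{TV}(P_{\rm MC},P_{\rm B})\gtrsim\tau$$
for small $\tau$.

Given $n$, $\rho$ and $\delta$, choose $\kappa$ so that $\tau$ is a sufficiently small $D$-dependent multiple of $\min\{1,\varepsilon\}$. Then $K\tau\le\varepsilon$, and hence $\delta'\le\delta$. This completes the proof of the Theorem. $\square$

### 2.5 Toy examples: shifts, narrow bands, spirals and hidden modes

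The first two examples show what quadratic theories can do once $n\delta$ is large. The last two show that the Theorem needs its hypotheses. Throughout, $\Omega$ is the whole parameter space, $s=|x|^2$, and $O_P$ and $o_P$ denote orders in probability.

**Example 1 - A displaced central value.** Let $x\in\mathbb R^k$ and
$$g=\big(y-\kappa s,\ (1+\kappa y)x\big),\qquad \chi^2=(y^2+s)(1+\kappa^2s).$$
The fit is perfect, and $\chi^2$ increases along rays from the origin. Let $\bar s>0$ solve $\bar s(1+2\kappa^2\bar s)=k$, and consider the Gaussian with independent $y\sim\mathcal N(0,1)$ and $x\sim\mathcal N(0,\bar sI/k)$. Relative to it, the posterior has density proportional to $e^{-R/2}$, where
$$R=\kappa^2(s-\bar s)^2+\kappa^2sy^2\ge0,\qquad \mathbb ER\le3\kappa^2k .$$
The normalised density is at least $e^{-R/2}\ge1-R/2$. The posterior is therefore $\delta$-Gaussian with $\delta=\frac32\kappa^2k$.

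Write $Z=(Z_0,Z')$. The equation $g=Z$ has a solution $x=rZ'/|Z'|$, $y=Z_0+\kappa r^2$, because the cubic $r(1+\kappa Z_0+\kappa^2r^2)=|Z'|$ has a real root. Every replica thus solves $g=Z$, and in particular $|y|\le|Z|$. Let $k\to\infty$ with $\kappa^2k\to0$. Then $\kappa y=o_P(1)$, so $s/k\to1$ in probability and
$$y_p=Z_0+\kappa k\,(1+o_P(1)).$$
The replicas are displaced by asymptotically $\sqrt{2k\delta/3}$ Gaussian widths. Along any sequence with $\delta\to0$ and $n\delta\to\infty$, we obtain $\mathrm{TV}(P_{\rm MC},P_{\rm B})\to1$.

**Example 2 - An underestimated uncertainty.** Fix $0<w<1$, and let
$$g=\big(wy,\ x,\ \kappa_1s+\kappa_2y^2\big),\qquad \kappa_1=k^{-3/4},\quad \kappa_2=\tfrac12(1-w^2)k^{-1/4}.$$
Here $\chi^2$ is convex, $\chi^2_{\min}=0$, and the Jacobian has full rank everywhere. We have $\chi^2=\text{const}+y^2+(1+2k^{-1/2})s+R$, with
$$R=k^{-3/2}(s-k)^2+(1-w^2)(s/k-1)y^2+\kappa_2^2y^4 .$$
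Under the Gaussian defined by the quadratic terms, every moment of $\sqrt k\,R$ is bounded in $k$. Also $e^{-R/2}\le e^{(1-w^2)y^2/2}$, which has a finite moment of some order above one. By Hölder's inequality the posterior is $O(k^{-1/2})$-Gaussian, with a constant depending on $w$. Its marginal in $y$ tends to $\mathcal N(0,1)$.

Write $Z=(Z_0,Z',Z_*)$. Comparison with the trial point $(0,Z')$ shows that a replica has $|x-Z'|=O_P(k^{1/4})$, so $s/k\to1$ in probability. The last residual $r=\kappa_1s+\kappa_2y^2-Z_*$ is then positive with probability tending to one. Stationarity in $y$ reads
$$y\,(w^2+2\kappa_2r)=wZ_0 .$$
When $r>0$ this gives $|y|\le|Z_0|/w$, and hence $2\kappa_2r\to1-w^2$ in probability. Therefore $y_p$ converges in law to $\mathcal N(0,w^2)$.

For $w=0.1$, the replica interval is asymptotically 90% narrower than the Bayesian one. This happens although the residual-weighted Hessian vanishes at the best fit.

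**Example 3 - A spiral theory.** We modify the circular theory of Ref. [1] to
$$g(c)=\sqrt{\rho^2+c^2}\,(\cos\omega c,\ \sin\omega c),\qquad \rho>0 .$$
The posterior is exactly $\mathcal N(0,1)$ for every $\omega$. As $\omega\to\infty$ the curve fills the region outside the disc of radius $\rho$, so $c_p^2\to(|Z|^2-\rho^2)_+$ for every $Z\ne0$. A fraction $1-e^{-\rho^2/2}$ of the replicas collapses onto $c=0$, which is 95% when $\rho^2=6$. No bound like part (i) can therefore hold for all smooth theories.

**Example 4 - A hidden mode.** For two real parameters, take
$$g=\big(y(1-y/\ell),\ x,\ xy/\sqrt\ell\,\big),\qquad \ell\to\infty .$$
On $y\le\ell/2$, the likelihood tends to $e^{-(x^2+y^2)/2}$ and is dominated by $e^{-x^2/2-y^2/8}$. Its integral over $y>\ell/2$ is $O(\ell^{-1/2})$. The posterior thus tends to a Gaussian in total variation.

For fixed $Z=(Z_1,Z_2,Z_3)$, a replica has $|g|\le2|Z|$, so either $y$ or $\ell-y$ stays bounded. The least pseudodata $\chi^2$ in these two regions tends to $Z_3^2$ and $Z_2^2$ respectively. In the limit, half of the replicas lie near $y=\ell$. Unimodality cannot be omitted, even for $n=D=2$.

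## 3 Consequences for global fits

For a fit of ordinary quality, $n+\chi^2_{\min}$ is close to $N_{\rm dat}$. Under this condition, and for unimodal posteriors, the Theorem gives the following requirements on $\delta$.

| Predictions, with PDFs linear in their parameters | $D$ | Agreement is guaranteed when |
|---|---|---|
| Quadratic SMEFT, or hadronic PDF data | 2 | $\delta\ll N_{\rm dat}^{-1}$ |
| Hadronic PDF data with linear SMEFT terms | 3 | $\delta\ll N_{\rm dat}^{-2}\,n^{-1/2}$ |
| Hadronic PDF data with quadratic SMEFT terms | 4 | $\delta\ll N_{\rm dat}^{-3}\,n^{-1}$ |

Ratio observables are not polynomial and are excluded. The lower bound refers to all theories of the given degree, and particular prediction tables may behave better.

### 3.1 SMEFT fits

Part (i) can be read in reverse. If the methods differ by $\Delta$ in a quadratic fit, then either the posterior is not unimodal, or its distance from every Gaussian is at least a constant times $\Delta^2/(n+\chi^2_{\min})$. Part (ii) shows that the visible effect on the posterior can be this small. Disagreement therefore need not come with the strongly non-Gaussian shapes found for some coefficients in Ref. [1].

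### 3.2 PDF and simultaneous fits

Purely hadronic predictions are unchanged when all PDFs change sign. The Theorem applies to them when $\Omega$ is chosen so that a single mode remains. It then gives a rigorous route from a Gaussian posterior to agreement, in the spirit of the valence conjecture of Ref. [1]. The hypothesis concerns the joint posterior, and Example 2 shows that a nearly Gaussian marginal for one quantity is not enough.

For simultaneous PDF and SMEFT fits, the exponent of $\delta$ in the bound falls from $1/2$ to $1/4$ or $1/6$. Gaussianity of the posterior is thus a much weaker general guarantee at these degrees.

## 4 Conclusions

For polynomial theories with unimodal uniform-prior posteriors and at least two parameters, we have determined the largest discrepancy between the replica method and Bayesian inference that a given non-Gaussianity allows. Up to constants depending only on the degree, it is $\min\{1,\varepsilon\}$, with $\varepsilon$ as in Eq. (2.1). The agreement found for linear theories in Refs. [1, 2] is therefore stable within this class, and the order of the stability bound cannot be improved.

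The statements hold at fixed observed data and for exact minimisation, without training-validation splits. We have not evaluated $C_D$, so the Theorem gives a scaling law and does not certify an existing fit numerically. Evaluating the vector $b$ of Eq. (2.20) alongside the Hessian of Ref. [3] would be a first test of how close realistic fits come to the worst case.

## A A bound on the noise seen by a polynomial theory

We prove the estimate $\mathbb EF^2\lesssim n$ used in Sect. 2.3. Covering bounds for polynomial images are known, see for instance Ref. [12]. We include a short argument to make the independence of $N_{\rm dat}$ explicit.

Let $\mathcal U$ be the set of unit vectors $(g(c)-g_0)/|g(c)-g_0|$. Suppose that it contains $m$ points at mutual distance at least $\theta$, where $0<\theta\le2$. A random hyperplane through the origin separates a given pair with probability at least $\theta/\pi$. By a union bound, there are
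$$l=n+\lceil(2\pi/\theta)\log m\rceil$$
hyperplanes which contain none of the points and separate every pair. If $z_1,\dots,z_l$ are their normals, the polynomials $z_i\cdot(g(c)-g_0)$ realise at least $m$ distinct sign vectors.

Warren's theorem [13] states that $l\ge n$ polynomials of degree at most $D$ in $n$ real variables realise at most $(4eDl/n)^n$ sign vectors without zero entries. With $v=(\log m)/n$, we obtain
$$v\le\log\big(8eD(1+\pi v/\theta)\big),$$
and hence $\log m\lesssim n\log(4/\theta)$. A maximal separated set is a covering, so the same bound holds for the covering number $m(\theta)$ of $\mathcal U$.

Dudley's entropy inequality [14, Ch. 8], applied to $\mathcal U\cup(-\mathcal U)$, now gives
$$\mathbb EF\lesssim\int_0^2\sqrt{\log(2m(\theta))}\,d\theta\lesssim\sqrt n .$$
Finally, $F$ is a 1-Lipschitz function of $Z$, so the Gaussian Poincaré inequality bounds its variance by one. Thus $\mathbb EF^2\lesssim n$.
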